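# How heavy can the noise be? An exact tail condition for truncated pre-averaged bipower variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the joint central limit theorem of Christensen, Hounyo and Podolskij for truncated pre-averaged bipower variation. The price is an Itô semimartingale with jumps of finite variation, and its volatility is an arbitrary semimartingale. The noise is an independent short-memory linear process whose innovations $\eta$ have finite, positive variance. If a power exceeds one, the truncation exponent must obey a lower bound, which is weaker than that of the original theorem and cannot be reduced. In this model we find a tail condition on $\eta$ that is sufficient for every finite list of powers. It is also necessary whenever the list contains a nonzero pair of powers at most one, such as $(1,1)$. For powers below three it reads $x^3P(|\eta|>x)\to0$, and four moments suffice for all powers. The noise may be asymmetric or discrete. For powers at most one we compute the bias that appears when the condition fails. We also give a test of constant volatility that needs only finite noise variance.

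## 1 Introduction

Pre-averaged bipower variation measures volatility when high-frequency prices contain both jumps and microstructure noise. Its limit theory rests on a local average of the noise being nearly Gaussian. That approximation must be accurate to a smaller order than the sampling error, which is delicate for non-polynomial functions such as $|x|$.

Podolskij and Vetter (2009a,b) proved the central limit theorem for continuous prices, and Jacod, Podolskij and Vetter (2010) treated even powers under conditionally independent noise. Jing, Liu and Kong (2014) added jump truncation for the power two. Christensen, Hounyo and Podolskij (2018, Theorem 2.1), henceforth CHP, obtained the joint theorem for truncated bipower variation with arbitrary positive powers. They used it to test whether the diurnal pattern explains all intraday variation in volatility. Later, Li, Laeven and Vellekoop (2020) studied even powers under dependent noise, and Christensen, Timmermann and Veliyev (2026) allowed dependent and heteroskedastic noise in bipower variation. These results give sufficient conditions. To our knowledge, the class of noise laws for which the theorem holds has not been identified.

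We identify it for i.i.d. noise and, more generally, for linear noise. The table compares our result with that of CHP. In it, $p$ is the largest single power, $\beta$ is the jump index and $\varpi$ is the truncation exponent.

| | CHP, Theorem 2.1 | Theorem 2.1 below |
|---|---|---|
| Noise tail for the pairs $(2,2),(1,1)$ | more than 8 moments | $o(x^{-3})$, necessary and sufficient |
| Noise tail in general | more than $3\vee2(l+r)$ moments | an exponent below 4, exact if a nonzero pair has $l,r\le1$ |
| Noise law | independent, symmetric, with negative moments | linear process, no shape restriction |
| Volatility | continuous Itô semimartingale | any semimartingale |
| Nondegeneracy | positive volatility, or Cramér's condition if all powers exceed 1 | positive noise variance only |
| Jumps | $\beta<1$ and $\beta$ below every power | $\beta\le1$ if $p\le1$, otherwise $\beta<1$ |
| Truncation | $\varpi\ge\frac{l+r-1}{2(l+r-\beta)}$ | free if $p\le1$, otherwise $\varpi\ge\frac{p-1}{2(p-\beta)}$, which is sharp |

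In particular, we allow jumps in volatility, an extension that CHP left for future work.

Several ideas in the proofs come from earlier work. Characterizing the accuracy of a normal approximation by truncated moments goes back to Ibragimov (1966) and, for convergence of moments, Hall (1982). The parity argument for the volatility is that of Barndorff-Nielsen et al. (2006), and the proof of stable convergence follows Jacod (1997). Truncation bounds of our form are familiar without noise (Jacod and Protter, 2012, Chapter 13). We treat linear processes in the spirit of Phillips and Solo (1992).

Section 2 gives the model and the limit theorems. Section 3 applies them to testing, and Section 4 concludes. The proofs are in the Appendix.

## 2 Theoretical setup

As in Theorem 2.1 of CHP, we consider one day $[0,1]$ and a price deflated by a known diurnal factor. Thus our $X,\sigma,\epsilon$ are their $X^d,\sigma_{sv},\epsilon^d$. On a space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions, let

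$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad J=(\delta1_{\{|\delta|\le1\}})\star(\underline\mu-\underline\nu)+(\delta1_{\{|\delta|>1\}})\star\underline\mu .$$

Here $a$ is predictable and locally bounded, $W$ is a Brownian motion, $\delta$ is predictable, and $\underline\mu$ is a Poisson measure with compensator $\underline\nu=ds\otimes\lambda(dx)$.

**Assumption (V):** $\sigma$ is a semimartingale.

The volatility may therefore vanish, and it may jump at random or at scheduled times.

**Assumption (J):** For some $\beta\in(0,1]$ there are stopping times $\tau_m\uparrow\infty$ and deterministic functions $\gamma_m$ such that $\int\gamma_m^\beta\,d\lambda<\infty$ and $|\delta(t,x)|\wedge1\le\gamma_m(x)$ for $t\le\tau_m$.

### 2.1 Microstructure noise

We observe $Y_i=X_{t_i}+\epsilon_i$ at the times $t_i=i/n$, $0\le i\le n$. The noise is defined on a product extension of the space.

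**Assumption (N):** $\epsilon_i=\sum_{m\ge0}\pi_m\eta_{i-m}$, where $\sum_m m|\pi_m|<\infty$ and $\sum_m\pi_m=1$. The $\eta_j$ are i.i.d. copies of $\eta$, independent of $\mathcal F$, with $E\eta=0$ and $E\eta^2=\omega^2\in(0,\infty)$.

This covers i.i.d. noise and causal invertible ARMA noise. The parameter $\omega^2$ is the long-run variance.

### 2.2 The pre-averaging approach

Let $g\not\equiv0$ be continuous and piecewise $C^1$ on $[0,1]$, with piecewise Lipschitz derivative and $g(0)=g(1)=0$. Extend it by zero and put

$$\phi_1(t)=\int g'(u)g'(u-t)\,du,\qquad \phi_2(t)=\int g(u)g(u-t)\,du,\qquad\psi_j=\phi_j(0).$$

For $\theta>0$, take integers $k=k_n=\theta\sqrt n+o(n^{1/4})$ and let $N_n=n-2k+2$. The normalized pre-averaged returns are

$$Z_i=n^{1/4}\sum_{j=1}^{k-1}g(j/k)(Y_{i+j}-Y_{i+j-1}).$$

The noise part of $Z_i$ equals $\sum_{j<k}w_j\eta_{i+j}$, where

$$w_j=\sum_{m\ge0}\pi_m\tilde w_{j+m},\qquad \tilde w_j=n^{1/4}\big(g(j/k)-g((j+1)/k)\big).$$

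Fix $\alpha>0$ and $\varpi\in(0,1/2)$. The threshold is $\upsilon_n=\alpha(k/n)^\varpi$, which on the scale of $Z_i$ becomes $U=n^{1/4}\upsilon_n\asymp k^{1/2-\varpi}$. For $l\ge0$ let $\mu_l=E|N(0,1)|^l$ and $f_l(x)=|x|^l/\mu_l$, with $f_0=1$. Put $\check f_l(x)=f_l(x)1_{\{|x|<U\}}$. The statistic of CHP and its target are

$$\check{BV}(l,r)^n=\frac1n\sum_{i=0}^{N_n-1}\check y_i,\qquad \check y_i=\check f_l(Z_i)\check f_r(Z_{i+k}),\qquad BV(l,r)=\int_0^1v(\sigma_s)^{\frac{l+r}2}ds,$$

where $v(x)=\theta\psi_2x^2+\psi_1\omega^2/\theta$.

Let $\mathcal P$ be a finite set of pairs $(l,r)\in[0,\infty)^2$, and let $p>0$ be the largest power that occurs in it. For $x\in\mathbb R$, let $G$ be a centered stationary Gaussian process with covariance function $\theta x^2\phi_2+\omega^2\phi_1/\theta$. Define

$$\Gamma(x)_{(l,r),(l',r')}=\theta\int_{-2}^2\operatorname{cov}\big(f_l(G_0)f_r(G_1),\,f_{l'}(G_t)f_{r'}(G_{t+1})\big)\,dt,\qquad\Sigma=\int_0^1\Gamma(\sigma_s)\,ds .$$

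With $\check y_i$ viewed as a vector indexed by $\mathcal P$, the covariance estimator of CHP is

$$\check\Sigma^n=\frac{\sqrt n}{2b}\sum_{j=0}^{N_n-2b}\check\xi_j\check\xi_j^\top,\qquad\check\xi_j=\frac1n\sum_{i=j}^{j+b-1}(\check y_{i+b}-\check y_i).\tag{1}$$

We assume that $b=b_n$ satisfies $b/\sqrt n\to\infty$ and $b/n^{3/4}\to0$.

### 2.3 The central limit theorem

**Condition (T$_p$):** As $x\to\infty$,

$$\begin{cases}x^3P(|\eta|>x)\to0,&\text{if }p<3,\\[2pt] E\big[|\eta|^3;\ x<|\eta|\le x^2\big]\to0,&\text{if }p=3,\\[2pt] x^{s^*}P(|\eta|>x)\to0,&\text{if }p>3,\end{cases}\qquad\text{where } s^*=\min\Big\{\frac{4p}{p+1},\ \frac{3+p(1-2\varpi)}{2-2\varpi}\Big\}.$$

For $p>3$ we have $3<s^*<4\wedge p$. Each of the three cases implies $x^3P(|\eta|>x)\to0$. Three moments suffice when $p\le3$, and four suffice always.

**Theorem 2.1.** *Assume (V), (J) and (N). If $p>1$, assume also that*

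$$\varpi\ge\frac{p-1}{2(p-\beta)}.\tag{2}$$

*(i) If (T$_p$) holds, then $\check\Sigma^n\overset p\to\Sigma$ and, stably in law,*

$$n^{1/4}\big(\check{BV}(l,r)^n-BV(l,r)\big)_{(l,r)\in\mathcal P}\overset{d_s}\longrightarrow MN(0,\Sigma).\tag{3}$$

*(ii) Suppose that $\mathcal P$ contains a pair with $0<l\vee r\le1$. If (3) holds, then (T$_p$) holds.*

Part (ii) applies to each admissible price process separately. Part (i) contains Theorem 2.1 of CHP: their moment condition implies (T$_p$), and $(x-1)/(x-\beta)$ is strictly increasing in $x>\beta$ when $\beta<1$. Their case $\beta=0$ is covered by taking a small $\beta>0$.

The exponent three has a simple explanation. An innovation of size $\sqrt k$ changes $Z_i$ by an amount of order one, which the threshold does not detect. The frequency of the affected windows is about $kP(|\eta|>\sqrt k)$, and it competes with the sampling error $k^{-1/2}$.

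The next result describes what happens without a tail condition. Put

$$\kappa_n=E\big[\eta^2\min(1,\eta^2/k)\big],\qquad K_n(t)=\sum_{j=0}^{k-1}E\big[\cos(tw_j\eta)-1+\tfrac12(tw_j\eta)^2\big].$$

Let $\Upsilon_0^n=0$. For $0<l\le1$ let

$$\Upsilon^n_l(v)=\frac{c_l}{\mu_l}\int_0^\infty K_n(t)e^{-vt^2/2}\,\frac{dt}{t^{1+l}},\qquad \frac1{c_l}=\int_0^\infty\frac{1-\cos t}{t^{1+l}}\,dt .$$

**Theorem 2.2.** *Assume (V), (J) and (N), and let $0<l\vee r\le1$. Then*

$$\check{BV}(l,r)^n-BV(l,r)=n^{-1/4}\mathcal M_n-\mathcal B_n+o_p(n^{-1/4}+\kappa_n),$$

*where $\mathcal M_n\overset{d_s}\to MN(0,\Sigma)$ and*

$$\mathcal B_n=\int_0^1\Big(v(\sigma_s)^{r/2}\,\Upsilon_l^n(v(\sigma_s))+v(\sigma_s)^{l/2}\,\Upsilon_r^n(v(\sigma_s))\Big)ds.$$

*Almost surely, $\mathcal B_n/\kappa_n$ is eventually bounded away from zero and infinity.*

**Remark 1.** Suppose that $x^3P(|\eta|>x)\to\tau\in(0,\infty)$, as for Student's law with three degrees of freedom. Since $\int_0^\infty(y-\sin y)y^{-3}dy=\pi/4$, dominated convergence gives $K_n(t)\sim\frac{\pi\tau}4|t|^3\sum_{j=0}^{k-1}|w_j|^3$. For $(l,r)=(1,1)$, the limit in (3) then has conditional mean

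$$-\sqrt{\frac\pi2}\;\frac{\tau}{\theta^2}\int_0^1|g'(u)|^3du\int_0^1v(\sigma_s)^{-1/2}ds .$$

The bound (2) is also exact.

**Proposition 2.1.** *Let $p=l\vee r>1$ and $\beta\in(0,1)$, and suppose that (2) fails. Then there is a Lévy process $X$ satisfying (J) such that, with i.i.d. Gaussian noise, $n^{1/4}(\check{BV}(l,r)^n-BV(l,r))\overset p\to\infty$.*

## 3 Test of heteroskedasticity

Let $\Omega_{\mathcal H_0}$ be the event that $\sigma^2$ is constant on $[0,1)$, and let $\Omega_{\mathcal H_a}$ be its complement. For two bipower statistics $V_1^n,V_2^n$ with covariance estimator (1), put

$$T^n=\frac{n^{1/4}\big(V_1^n-(V_2^n)^2\big)}{\sqrt{\check\Sigma^n_{11}-4V_2^n\check\Sigma^n_{12}+4(V_2^n)^2\check\Sigma^n_{22}}}.$$

CHP use the pairs $(2,2)$ and $(1,1)$. A different choice makes the bias caused by the noise cancel under the null.

**Theorem 3.1.** *Assume (V), (J), (N) and one of the following.*

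*(a) The pairs are $(2,2)$ and $(1,1)$, $\varpi\ge1/(4-2\beta)$, and $x^3P(|\eta|>x)\to0$.*

*(b) The pairs are $(l,l)$ and $(l,0)$ with $0<l<1$, and there is no truncation ($U=\infty$).*

*Then $T^n\overset{d_s}\to N(0,1)$ in restriction to $\Omega_{\mathcal H_0}$, and $T^n\overset p\to\infty$ on $\Omega_{\mathcal H_a}$.*

Part (b) needs only two moments of the noise. For comparison, the test of Liu, Liu and Zhang (2020) assumes eight, in a different noise model.

## 4 Conclusion

Under (V), (J), (N) and (2), the joint limit theorem behind the test of CHP holds exactly when the tail of the noise innovations is $o(x^{-3})$. No choice of powers requires more than four moments. We have not treated estimation of the diurnal factor, jumps of infinite variation, or noise that is endogenous or remains heteroskedastic after deflation. We make no claim of necessity for lists without a nonzero pair of powers at most one.

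## Appendix: Proofs

### A.1 Preliminaries

Throughout, $n$ is large, and $c,C>0$ are constants that may change from line to line. Recall that $n\asymp k^2$, and put $d_n=\kappa_n+k^{-1/2}$. Unspecified sums over $i$ run over $0\le i<N_n$. For an array we write $\|x_i\|_q=(n^{-1}\sum_iE|x_i|^q)^{1/q}$. Convergence in probability and uniform integrability (UI) of arrays refer to the same averaged measure.

**Localization.** We stop just before a suitable stopping time (Jacod and Protter, 2012, Section 4.4.1; Protter, 2005, Chapter IV). This leaves the model unchanged on an event $\Omega'\in\mathcal F$ of probability arbitrarily close to one, and lets us assume the following.

- The drift $a$ is bounded and $J$ is the sum of its jumps.
- $|\delta|\le\gamma$, where $\gamma$ is deterministic and bounded, with $\int\gamma^\beta d\lambda<\infty$.
- $\sigma=\sigma_0+M+A$, where $\sigma_0$ is bounded, $M$ is a bounded martingale, and $A$ is adapted with bounded total variation.

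**Weights.** Since $g'$ has bounded variation, $\sum_j|\tilde w_{j+1}-\tilde w_j|\le Ck^{-1/2}$. By (N), $\sum_j|w_j-\tilde w_j|\le Ck^{-1/2}$. Also $\sum_j\tilde w_j=0$. Hence

$$\max_j|w_j|+\sum_{j<0}|w_j|+\Big|\sum_{j=0}^{k-1}w_j\Big|\le \frac C{\sqrt k},\qquad\sum_{j=0}^{k-1}w_j^2=\frac{\psi_1}\theta+o(k^{-1/2}).\tag{A.1}$$

Moreover, $|w_{-m}|\le Ck^{-1/2}\sum_{j\ge m}|\pi_j|\le Ck^{-1/2}/m$ for $m\ge1$. By (A.1), for small $c$ the set

$$\mathcal I=\{0\le m\le(1-c)k:\ |w_m|\ge ck^{-1/2}\}$$

has at least $ck$ elements.

**The tail functional.** We have

$$kP(|\eta|>\sqrt k)\le\kappa_n=\frac4k\int_0^{\sqrt k}x^3P(|\eta|>x)\,dx+2\int_{\sqrt k}^\infty xP(|\eta|>x)\,dx.$$

Thus $\kappa_n\to0$. Since $k_{n+1}/k_n\to1$, we also get

$$\kappa_n=o(k^{-1/2})\iff x^3P(|\eta|>x)\to0.\tag{A.2}$$

**The price.** Let $g_i(s)=n^{1/4}g(j/k)$ for $s\in(t_{i+j-1},t_{i+j}]$, and put

$$B_i=\int g_i\,dW,\qquad D_i=\int g_i(s)(a_s\,ds+\sigma_s\,dW_s),\qquad\bar J_i=\int g_i\,dJ.$$

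Then $\operatorname{var}B_i=\theta\psi_2+o(k^{-1/2})$, and

$$|\bar J_i|\le\hat J_i:=C\sqrt k\int_{(t_i,t_{i+k}]\times\mathbb R}\gamma\,d\underline\mu.$$

A Brownian motion and a Poisson measure relative to the same filtration are independent, and their future increments are jointly independent of the past (Ikeda and Watanabe, 1989, Theorem II.6.3). So $W$ remains a Brownian motion when the whole of $\underline\mu$ is added to $\mathcal F_0$. Consequently

$$E\big[|D_i|^q\mid\underline\mu\big]\le C_q\qquad\text{for all }q>0.\tag{A.3}$$

We use Doob's inequality and orthogonality of increments for $M$, and bounded variation for $A$. For $\Delta\ge1/n$ and $j\in\{i,i+k\}$ they give

$$\Big\|\sup_{s\le\Delta}|\sigma_{t_i+s}-\sigma_{t_i}|\Big\|_2^2\le C\Delta,\qquad\|D_j-\sigma_{t_i}B_j\|_2\le Ck^{-1/2}.\tag{A.4}$$

**The noise.** Call $\eta_j$ *large* if $|\eta_j|>\sqrt k$. The contribution of past innovations to $Z_i$ is $R_i=\sum_{j<0}w_j\eta_{i+j}$. Put $R_i'=R_i1_{\{|R_i|\le1\}}$ and $R_i^*=|R_i|\vee|R_{i+k}|$.

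Apply Minkowski's inequality in $L^2$ to the large innovations and in $L^4$ to the others. This gives $E[R_i^2\wedge R_i^4]\le C\kappa_n/k$. Together with (A.1), we obtain

$$\|R_i'\|_2\le Ck^{-1/2},\qquad E\big[(R_i^*)^2;\,R_i^*>1\big]\le C\kappa_n/k.\tag{A.5}$$

Let $S_i=\sum_{j=0}^{k-1}w_j\eta^n_{i+j}$, where $\eta^n_j$ is defined in one of two ways.

- **Case I:** $p$ is arbitrary and $\eta_j^n=\eta_j1_{\{|\eta_j|\le\sqrt k\}}-E[\eta;|\eta|\le\sqrt k]$.
- **Case II:** $p\le1$ and $\eta_j^n=\eta_j$. If $p<1$, we also allow $U=\infty$.

Put $Z_i'=D_i+R_i'+S_i$ and $y_i=f_l(Z_i')f_r(Z_{i+k}')$. We have

$$Z_i=D_i+R_i+S_i+\bar J_i+S_i^*+\nu_n.\tag{A.6}$$

In Case I, $S_i^*=\sum_{j=0}^{k-1}w_j\eta_{i+j}1_{\{|\eta_{i+j}|>\sqrt k\}}$ and $\nu_n=O(1/k)$ is a constant. In Case II both terms vanish.

In both cases $(\eta_0^n)^2$ is UI, and $S_0$ converges in law to $S_\infty\sim N(0,\psi_1\omega^2/\theta)$. In Case I all moments of $S_0$ are bounded, by Rosenthal's inequality. In Case II, $S_0^2$ is UI because its mean converges to $ES_\infty^2$. Since $S_i$, $S_{i+k}$ and $\mathcal F$ are independent, $y_i^2$ is UI in both cases.

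**Centered arrays.** Let $\mathcal G_i=\mathcal F_{t_i}\vee\sigma(\eta_j:j<i)$. Call $(\zeta_i)$ *centered* if $\zeta_i$ is $\mathcal G_{i+2k}$-measurable and $E[\zeta_i|\mathcal G_i]=0$. For such an array and any index set $I$,

$$E\Big(\sum_{i\in I}\zeta_i\Big)^2\le4k\sum_{i\in I}E\zeta_i^2.\tag{A.7}$$

### A.2 Smoothing by the noise

Let $\varphi_n$ be the characteristic function of $S_0$. For $0\le l\le p$ write $f_l=f^0+f^1$, where $f^0$ is $f_l$ times a smooth, even, compactly supported function that equals one near zero. The Fourier transform satisfies $|\hat f^0(t)|\le C(1+|t|)^{-1-l}$. The function $f^1$ is smooth and even, and all its derivatives are $O(1+|x|^l)$. The power $l=0$ is trivial in the next two lemmas, so their proofs assume $l>0$.

**Lemma A.1.** *In both cases the following hold.*

*(a) $|\varphi_n(t)|\le e^{-ct^2}$ for $|t|\le c\sqrt k$. Moreover, $\sup_xP(|S_0-x|\le t)\le C(t+k^{-1/2})$ for $t>0$, and*

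$$\int_{|t|>c\sqrt k}|\varphi_n(t)|\,|t|^{-1-l}dt=O(k^{-(1+l)/2})\qquad\text{for }l>0.\tag{A.8}$$

*(b) There are $C^2$ functions $H_l^n$ with $\sup_x|Ef_l(x+S_0)-H_l^n(x)|=o(k^{-1/2})$. These functions and their first two derivatives are bounded by $C(1+|x|^p)$. Locally uniformly, $H_l^n\to H_l$ and $(H_l^n)'\to H_l'$, where $H_l(x)=Ef_l(x+S_\infty)$ is even.*

*Proof.* (a) Uniform integrability gives $|Ee^{\mathrm is\eta_0^n}|\le e^{-cs^2}$ for $|s|\le c$. With (A.1), this proves the first bound. The second follows from Esseen's inequality $\sup_xP(|S_0-x|\le t)\le Ct\int_{|s|\le1/t}|\varphi_n(s)|\,ds$ (Petrov, 1995, Chapter 1).

For (A.8), split $S_0$ into two independent sums, each with variance at least $c$. Then $|\varphi_n|\le(|\varphi^{(1)}|^2+|\varphi^{(2)}|^2)/2$. Each $\psi=|\varphi^{(j)}|^2$ is a nonnegative characteristic function and obeys the first bound. The triangle function $\triangle(t)=(1-|t|/(c\sqrt k))_+$ has a nonnegative Fourier transform. Hence, for every $t_0$,

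$$\int\triangle(t-t_0)\psi(t)\,dt\le\int\triangle(t)\psi(t)\,dt\le C.$$

So $|\varphi_n|$ has a bounded integral over every interval of length $\sqrt k$. Summing over such intervals gives (A.8).

(b) Take

$$H_l^n(x)=Ef^1(x+S_0)+\frac1{2\pi}\int_{|t|\le c\sqrt k}\hat f^0(t)e^{\mathrm itx}\varphi_n(t)\,dt.$$

Fourier inversion and (A.8) give the approximation. The bounds follow from (a) and the growth of $f^1$. Dominated convergence and UI give pointwise convergence, and the derivative bounds make it locally uniform. ∎

**Lemma A.2.** *Let $m_l^n(x)=Ef_l(xB_0+S_0)$. Uniformly for bounded $x$,*

$$m_l^n(x)=v(x)^{l/2}+\begin{cases}O(\kappa_n)+o(k^{-1/2})&\text{in Case I},\\-\Upsilon_l^n(v(x))+o(d_n)&\text{in Case II}.\end{cases}$$

*For $0<l\le1$ we have $\Upsilon_l^n(v)\asymp\kappa_n$, uniformly for $v$ in compact subsets of $(0,\infty)$.*

*Proof.* In Case I, compute $K_n$ from $\eta_0^n$, and note that $E(\eta_0^n)^4\le Ck\kappa_n$. Since $\cos y-1+y^2/2\asymp y^2\wedge y^4$, in both cases

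$$0\le K_n(t)\le C(t^2+t^4)\kappa_n.$$

In Case II the indices in $\mathcal I$ give $K_n(t)\ge c\kappa_n$ on $[1,2]$. This proves the last claim.

Let $v_n=\operatorname{var}S_0$. For $|t|\le c\sqrt k$, expanding the logarithm of each factor of $\varphi_n$ gives

$$\varphi_n(t)=e^{-v_nt^2/2+z},\qquad z=K_n(t)+\mathrm i\sum_{j=0}^{k-1}E\big[\sin(tw_j\eta^n_0)-tw_j\eta_0^n\big]+O(t^4/k).$$

By UI, $|z|\le v_nt^2/4$ if $c$ is small. Also $|z|\le C(t^2+t^4)(\tilde\kappa_n+1/k)$, where $\tilde\kappa_n=E[(\eta^n_0)^2\min(1,|\eta_0^n|/\sqrt k)]$. For every $K>0$, Cauchy–Schwarz gives

$$\tilde\kappa_n\le K^3k^{-1/2}+C\big(\kappa_nE[(\eta^n_0)^2;|\eta_0^n|>K]\big)^{1/2}.$$

Hence $\tilde\kappa_n^2=o(d_n)$. Using $|e^z-1-z|\le|z|^2e^{|z|}$, we obtain, uniformly for $|t|\le c\sqrt k$,

$$\operatorname{Re}\varphi_n(t)=e^{-v_nt^2/2}(1+K_n(t))+o(d_n)\,t^2e^{-ct^2}.\tag{A.9}$$

Furthermore, $x^2\operatorname{var}B_0+v_n=v(x)+o(k^{-1/2})$, with an additional $O(\kappa_n)$ in Case I.

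In Case II, insert (A.8) and (A.9) in the identity

$$m_l^n(x)=\frac{c_l}{\mu_l}\int_0^\infty\Big(1-e^{-x^2t^2\operatorname{var}(B_0)/2}\operatorname{Re}\varphi_n(t)\Big)\frac{dt}{t^{1+l}}.$$

This gives the stated expansion.

In Case I, it suffices to show that replacing $S_0$ by an $N(0,v_n)$ variable costs $O(\kappa_n)+o(k^{-1/2})$. For $f^0$ this follows from Fourier inversion, (A.8) and (A.9), because $\hat f^0$ is real and even.

For $f^1$, let $u(y)=Ef^1(xB_0+y)$, which is smooth and even. Replace the summands of $S_0$ one at a time by Gaussian variables with the same variances. By Taylor's formula the total cost is

$$\frac16\sum_{j=0}^{k-1}w_j^3\,E(\eta_0^n)^3\,Eu'''(S^{(j)})+O\big(k^{-1}E(\eta_0^n)^4\big),$$

where $S^{(j)}$ is the $j$th hybrid sum without its $j$th term. The function $u'''$ is odd, so it has mean zero under every centered Gaussian law. A second replacement therefore gives $|Eu'''(S^{(j)})|\le Ck^{-1/2}E|\eta_0^n|^3$. Since $(E|\eta_0^n|^3)^2\le CE(\eta_0^n)^4$, the total cost is $O(\kappa_n)$. ∎

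### A.3 A limit theorem with exact centering

**Proposition A.1.** *In both cases, jointly over $\mathcal P$,*

$$\mathcal M_n:=n^{1/4}\Big(\frac1n\sum_iy_i-\int_0^1m_l^n(\sigma_s)m_r^n(\sigma_s)\,ds\Big)\overset{d_s}\longrightarrow MN(0,\Sigma).$$

*If $n^{-3/4}\sum_i|\check y_i-y_i|\overset p\to0$ for every pair, then also $\check\Sigma^n\overset p\to\Sigma$.*

*Proof.* We use the following consequence of martingale representation.

(O) Let $\Phi$ be a square-integrable function of $\mathcal F_t$-measurable variables and of the increments of $W$ on $[t,s]$. Then $\Phi=E[\Phi|\mathcal F_t]+\int_t^s\phi\,dW$, where each $\phi_u$ is a function of the same type on $[t,u]$. Hence $E[\Phi(\mathcal N_s-\mathcal N_t)|\mathcal F_t]=0$ for every square-integrable martingale $\mathcal N$ orthogonal to $W$.

**Step 1: conditional means.** Put $\tilde m(x)=EH_l^n(xB_0)\,EH_r^n(xB_0)$. On bounded sets this function is Lipschitz, uniformly in $n$, and equals $m_l^nm_r^n+o(k^{-1/2})$. We claim that

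$$\big\|E[y_i|\mathcal G_i]-\tilde m(\sigma_{t_i})\big\|_1=o(k^{-1/2}).\tag{A.10}$$

Write $\approx$ between two arrays if their conditional means given $\mathcal G_i$ differ by $o(k^{-1/2})$ in $\|\cdot\|_1$. Integrating out $S_{i+k}$ gives $y_i\approx f_l(Z_i')H_r^n(D_{i+k}+R_{i+k}')$. By Lemma A.1(b) and (A.4),

$$H_r^n(D_{i+k}+R'_{i+k})-H_r^n(D_{i+k})=R'_{i+k}\big(H_r'(\sigma_{t_i}B_{i+k})+e_i\big),$$

where $e_i\to0$ in probability and $|e_i|\le C(1+|D_{i+k}|^p+|B_{i+k}|^p)$.

Since $H_r'$ is odd, $E[H_r'(\sigma_{t_i}B_{i+k})|\mathcal G_{i+k}]=0$. By UI, $\|f_l(Z_i')e_i\|_2\to0$. Thus (A.5) allows us to delete $R_{i+k}'$. We can now integrate out $S_i$ and obtain

$$y_i\approx H_l^n(D_i+R_i')\,H_r^n(D_{i+k}).$$

The same mean value argument, with (A.4) and (A.5), yields

$$y_i\approx\tilde m(\sigma_{t_i})+\Phi_1\,(D_i-\sigma_{t_i}B_i+R_i')+\Phi_2\,(D_{i+k}-\sigma_{t_i}B_{i+k}).$$

Here $(\Phi_1,\Phi_2)$ is the gradient of $H_l(x)H_r(y)$ at $(\sigma_{t_i}B_i,\sigma_{t_i}B_{i+k})$. Each component $\Phi$ has bounded moments and is an odd function of the increments of $W$ after $t_i$. In particular, $\Phi_1R_i'\approx0$.

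Write $M=\int\tilde\sigma\,dW+M^\perp$, with $M^\perp$ orthogonal to $W$. For $j\in\{i,i+k\}$, the difference $D_j-\sigma_{t_i}B_j$ equals

$$\int g_ja\,ds+\int g_j(s)\Big(\int_{t_i}^s\tilde\sigma\,dW\Big)dW_s+\int g_j(s)(M^\perp_{s-}-M^\perp_{t_i})\,dW_s+\int g_j(s)(A_{s-}-A_{t_i})\,dW_s.$$

We show that $\Phi$ times each term is $\approx0$.

- Suppose that $a$ and $\tilde\sigma$ are bounded, continuous and adapted. Freezing them at $t_i$ changes the first two terms by $o(k^{-1/2})$ in $\|\cdot\|_2$. The frozen terms are even in the increments of $W$, so their products with $\Phi$ have conditional mean zero. The general case follows by density in $L^2(P\otimes ds)$, because these two terms have norm at most $Ck^{-1/2}(E\int_0^2(a^2+\tilde\sigma^2)ds)^{1/2}$.
- For the third term, write $\Phi=\int\phi\,dW$. The conditional mean of the product is $\int g_j(s)E[\phi_s(M_s^\perp-M_{t_i}^\perp)|\mathcal F_{t_i}]\,ds$, which vanishes by (O).
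- The variation of $A$ on $(t_i,t_{i+2k}]$ is bounded and has $\|\cdot\|_1$-norm $O(1/k)$. By the Burkholder–Davis–Gundy inequality, the fourth term has $\|\cdot\|_{4/3}$-norm $O(k^{-3/4})$. Hölder's inequality completes the argument.

This proves (A.10). By (A.4), $n^{-1}\sum_i\tilde m(\sigma_{t_i})-\int_0^1\tilde m(\sigma_s)ds=O_p(n^{-1/2})$. Therefore

$$\mathcal M_n=n^{-3/4}\sum_i\zeta_i+o_p(1),\qquad\zeta_i=y_i-E[y_i|\mathcal G_i].$$

**Step 2: freezing the volatility.** By UI, replacing $f_l(x)f_r(y)$ by its minimum with $K$ changes $\zeta_i$ arbitrarily little in $\|\cdot\|_2$, uniformly in $n$, when $K$ is large. The corresponding covariance matrices tend to $\Sigma$ as $K\to\infty$. By (A.7) and the Cramér–Wold device, it suffices to treat one bounded continuous function $F(x,y)$ that is even in each argument. We keep the notation $\Gamma,\Sigma$ for its variances.

Let $\zeta_i(x)$ be $F(xB_i+S_i,xB_{i+k}+S_{i+k})$ minus its mean. This sequence is stationary, bounded and $2k$-dependent. If $x_n\to x$ and $j/k\to t$, Lindeberg's theorem gives

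$$(x_nB_i+S_i)_{i=0,k,j,j+k}\overset d\to(G_0,G_1,G_t,G_{t+1}).$$

Hence, whenever $h/k\to\infty$, uniformly for bounded $x$,

$$E\Big(\sum_{i=0}^{h-1}\zeta_i(x)\Big)^2=h\sqrt n\,(\Gamma(x)+o(1)),\qquad E\Big(\sum_{i=0}^{h-1}\zeta_i(x)\Big)^4\le C(hk)^2.\tag{A.11}$$

For the fourth moment, split the sum into residue classes modulo $2k$. The Gaussian convergence holds jointly with $\sqrt k\,W_{t_{2k}}$. Since $F$ is even, it follows that

$$E[\zeta_0(x)W_{t_{2k}}]=o(k^{-1/2}),\tag{A.12}$$

again uniformly for bounded $x$.

Now fix $h=\lfloor n^{3/4}\rfloor$ and put $\zeta_i^*=\zeta_i(\sigma_{t_{qh}})$ for $qh\le i<(q+1)h$. This array is centered. By (A.4), (A.5) and the càdlàg property of $\sigma$, we have $\|\zeta_i-\zeta_i^*\|_2\to0$.

**Step 3: stable convergence.** For each complete block let $\xi_q=n^{-3/4}\sum_{i=qh}^{(q+1)h-2k}\zeta_i^*$. By (A.7), it suffices to treat $\sum_q\xi_q$. Write $E_q=E[\,\cdot\,|\mathcal G_{qh}]$, and let $\Delta_q$ denote the increment over block $q$. Then $E_q\xi_q=0$. By (A.11) and (A.12), uniformly in $q$,

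$$E_q\xi_q^2=\frac hn\big(\Gamma(\sigma_{t_{qh}})+o(1)\big),\qquad E_q\xi_q^4\le C\frac{h^2}{n^2},\qquad E_q[\xi_q\Delta_qW]=o(h/n).$$

For every square-integrable $(\mathcal F_t)$-martingale $\mathcal N$ we have

$$\sum_qE\big|E_q[\xi_q\Delta_q\mathcal N]\big|\to0.\tag{A.13}$$

Indeed, if $\mathcal N$ is orthogonal to $W$, the sum vanishes by (O) after integrating out the noise. If $\mathcal N$ is the integral of a bounded continuous adapted process against $W$, freezing the integrand shows that the sum tends to zero. In general the sum is at most $C(E\mathcal N_1^2)^{1/2}$, so (A.13) follows by density.

Let $\beta_q=E_qe^{\mathrm i\xi_q}$ and $\mathcal E_q=\prod_{j<q}e^{\mathrm i\xi_j}/\beta_j$. This is a uniformly bounded martingale, and we call its final value $\mathcal E$. Let $\mathcal N$ be the martingale generated by a bounded $\mathcal F$-measurable variable $\Pi$. Then

$$E[\mathcal E\Pi]-E\Pi=\sum_qE\big[\mathcal E_q\beta_q^{-1}e^{\mathrm i\xi_q}\Delta_q\mathcal N\big].$$

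Expand $e^{\mathrm i\xi_q}=1+\mathrm i\xi_q+O(\xi_q^2)$. The first term contributes zero, the second contributes $o(1)$ by (A.13), and the third contributes $O(\sqrt{h/n})$. So $E[\mathcal E\Pi]\to E\Pi$.

Also $\prod_q\beta_q\to e^{-\Sigma/2}$ boundedly. Applying the last limit to $\Pi e^{-\Sigma/2}$ gives

$$E\big[\Pi e^{\mathrm i\sum_q\xi_q}\big]\to E\big[\Pi e^{-\Sigma/2}\big].$$

Since $F$ may be multiplied by any constant, this is stable convergence. Omitting the first block shows that $\Pi$ may also depend on finitely many $\eta_j$, so the convergence is stable on the product space too.

**Step 4: the covariance estimator.** By polarization we may work with scalars. For an array $x$, let $Q(x)^2$ be the expression (1) with $x$ in place of $\check y$. Then $Q$ is a seminorm, and

$$Q(x)\le n^{-3/4}\sum_i|x_i|,\qquad EQ(x)^2\le C\|x_i\|_2^2\quad\text{if }x\text{ is centered}.$$

The first bound follows from $\sum_j\check\xi_j^2\le\max_j|\check\xi_j|\sum_j|\check\xi_j|$, and the second from (A.7). By Cauchy–Schwarz and (A.4), the array $\tilde m(\sigma_{t_i})$ has $EQ^2\le Cb^2n^{-3/2}\to0$. In view of (A.10) and Step 2, it remains to consider

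$$Q(\zeta^*)^2=\frac1n\sum_j\chi_j,\qquad\chi_j=\frac1{2b\sqrt n}\Big(\sum_{i=j}^{j+b-1}(\zeta^*_{i+b}-\zeta_i^*)\Big)^2.$$

By (A.7), $E\chi_j\le C$. For all but a fraction $O(b/h)\to0$ of the indices $j$, the range $[j,j+2b)$ lies inside one block $q$. For these $j$, (A.11) gives $E[\chi_j|\mathcal G_j]=\Gamma(\sigma_{t_{qh}})+o(1)$ and $E\chi_j^2\le C$. As $\chi_j$ is $\mathcal G_{j+2b+2k}$-measurable, the average of $\chi_j-E[\chi_j|\mathcal G_j]$ over these $j$ is $O_p(\sqrt{b/n})$. Hence $Q(\zeta^*)^2\overset p\to\Sigma$. ∎

### A.4 Jumps and truncation

Let $\Psi(z)=|z|$ for $|z|\le1$ and $\Psi(z)=(|z|\wedge U)^p$ otherwise. This function is nondecreasing in $|z|$ and satisfies $\Psi(2z)\le C\Psi(z)$.

**Lemma A.3.** *Assume (2) if $p>1$. Then $E\Psi(\hat J_i)=o(k^{-1/2})$.*

*Proof.* The variable $\hat J_i$ is a sum of Poisson points $z=C\sqrt k\,\gamma(x)$, where $x$ has intensity $(k/n)\lambda$. If $p\le1$, then $\Psi$ is concave on $[0,\infty)$ and hence subadditive.

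If $p>1$, we use $\Psi(\sum z)\le\sum(z\wedge1)+(\sum(z\wedge U))^p$. Rosenthal's inequality bounds the mean of the last term by $CE\sum(z\wedge U)^p+C(E\sum z)^p$, and $(E\sum z)^p=O(k^{-p/2})$. In both cases,

$$\sqrt k\,E\Psi(\hat J_i)\le C\int k^{-1/2}\Psi(C\sqrt k\,\gamma)\,d\lambda+o(1).$$

For $p\le1$ the integrand is at most $C\gamma$ and tends to zero pointwise. This remains true if $p<1$ and $U=\infty$. For $p>1$, (2) shows that the integrand is at most

$$C(\gamma\wedge k^{-1/2})+Ck^{(p-1)/2}(\gamma\wedge k^{-\varpi})^p\le C(\gamma\wedge k^{-1/2})+C(\gamma\wedge k^{-\varpi})^\beta.$$

Dominated convergence completes the proof. ∎

**Lemma A.4.** *Assume (2) if $p>1$, and let*

$$\hat y_i=\check f_l(Z_i'+\bar J_i+\nu_n)\,\check f_r(Z_{i+k}'+\bar J_{i+k}+\nu_n).$$

*Then $\|\hat y_i-y_i\|_1=o(k^{-1/2})$ in Case I, and also in Case II if $U=\infty$. In Case II with finite $U$, the norm is $o(d_n)$.*

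*Proof.* We first show that, for some $q$ and some sequence $\iota_n$ of the order claimed,

$$E\big|\check f_l(x+z+S_0)-f_l(x+S_0)\big|\le C(1+|x|)^q\,(\Psi(z)+\iota_n)\qquad\text{for all }x,z.\tag{A.14}$$

If $|z|>1$, both terms are at most $C(1+|x|^p+|S_0|^p+\Psi(z))$ and $\Psi(z)\ge1$, so (A.14) holds. Now let $|z|\le1$.

*Removing the threshold.* In Case I this costs at most $C(1+|x|)^q/k$, by Markov's inequality with a high moment. In Case II, $S_0$ is the Case I sum plus a variable with second moment at most $C\kappa_n$. We use

$$|u_1+u_2|1_{\{|u_1+u_2|\ge U\}}\le2\sum_{j=1,2}|u_j|1_{\{|u_j|\ge U/2\}}$$

to bound the cost by $C(1+|x|)^q/k+C\kappa_n/U$. If $U=\infty$, there is no cost.

*Removing $z$.* For $l\ge1$ the mean value theorem suffices, and $l=0$ is trivial. For $0<l<1$, put $u=x+S_0$ and use

$$\big||u+z|^l-|u|^l\big|\le C\min(|z|^l,|z||u|^{l-1}).$$

Lemma A.1(a) gives $P(|u|\le k^{-1/2})\le Ck^{-1/2}$ and $E[|u|^{l-1};|u|>k^{-1/2}]\le C$. The cost is therefore at most $C(|z|+k^{-1/2}|z|^l)\le C(|z|+k^{-(1+l)/2})$. This proves (A.14).

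Let $e$ and $e'$ be the absolute differences between the first and the second factors of $\hat y_i$ and $y_i$, respectively. Then

$$|\hat y_i-y_i|\le e\,f_r(Z'_{i+k})+f_l(Z_i')\,e'+ee'.$$

Integrate out $S_{i+k}$ using (A.14). Since $|R'_{i+k}|\le1$, the resulting bounds for the second factors can be taken $\mathcal F$-measurable. We may therefore integrate out $S_i$ in the same way. Now apply (A.3), the independence of $\hat J_i$ and $\hat J_{i+k}$, and Lemma A.3. ∎

Below we use

$$\Xi_i=\prod_{j\in\{i,i+k\}}\big(1+|D_j|^p+\Psi(\hat J_j)\big).$$

This variable is independent of the noise, and $E\Xi_i\le C$ by (A.3) and Lemma A.3.

### A.5 Proof of Theorem 2.2

We work in Case II. By (A.6), $\check y_i=\hat y_i$ unless $R_i^*>1$. On that event both are at most

$$C\,\Xi_i\big[(1+|S_i|)(1+|S_{i+k}|)R_i^*+(R_i^*)^2\big].$$

Cauchy–Schwarz and (A.5) give

$$\|\check y_i-\hat y_i\|_1\le C(\kappa_n/k)^{1/2}=o(k^{-1/2}).\tag{A.15}$$

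The theorem now follows from Lemma A.4, Proposition A.1 and Lemma A.2. ∎

### A.6 Proof of Theorem 2.1

**A reduction.** Suppose that $x^3P(|\eta|>x)\to0$, so that $\kappa_n=o(k^{-1/2})$. We work in Case I. Let $\Lambda_i$ be the event that one of $\eta_i,\dots,\eta_{i+k-1}$ is large. Call $i$ *bad* on $\Lambda_i\cup\Lambda_{i+k}\cup\{R_i^*>1\}$, and *good* otherwise. For good $i$ we have $\check y_i=\hat y_i$.

Each summand of $S_i$ is bounded, so a union bound gives

$$E\big[(1+|S_i|^p)1_{\Lambda_i}\big]\le C\kappa_n.\tag{A.16}$$

With (A.5), this yields $\|y_i1_{\{i\text{ bad}\}}\|_1\le C\kappa_n+C(\kappa_n/k)^{1/2}=o(k^{-1/2})$. Put

$$P_n=n^{-3/4}\sum_{i\text{ bad}}\check y_i\ge0.$$

Lemmas A.2 and A.4 then give

$$n^{-3/4}\sum_i|\check y_i-y_i|\le P_n+o_p(1),\qquad n^{1/4}\big(\check{BV}(l,r)^n-BV(l,r)\big)=\mathcal M_n+P_n+o_p(1).\tag{A.17}$$

Define

$$\rho=\min\{1-2\varpi,\ 1/(p\vee3)\},\qquad L=k^{\rho/2}.$$

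Then $L\le CU$ and $L^p\le\sqrt k$. For $p>3$ we have $s^*=(3+p\rho)/(1+\rho)$. For $p\le3$ we set $s^*=3$.

**Proof of (i).** By (A.17) and Proposition A.1, it suffices to show that $P_n\overset p\to0$. Let $\ell_j=\min(|\eta_j|/\sqrt k,L)1_{\{|\eta_j|>\sqrt k\}}$. We claim that

$$kE\ell_0^p=kP(|\eta|>\sqrt k)+k\int_1^Lpy^{p-1}P(|\eta|>y\sqrt k)\,dy=o(k^{-1/2}).\tag{A.18}$$

For $p<3$ this holds because $\int_1^\infty y^{p-4}dy<\infty$. For $p>3$ the integral term is $o(k^{1-s^*/2}L^{p-s^*})=o(k^{-1/2})$. For $p=3$,

$$k^{3/2}E\ell_0^3\le E\big[|\eta|^3;\sqrt k<|\eta|\le k\big]+(L\sqrt k)^3P(|\eta|>L\sqrt k)\to0.$$

Since $nkP(|\eta|>\sqrt k)^2\le Ck\kappa_n^2\to0$, with probability tending to one no window contains two large innovations.

Next, either $L\asymp U$ or $\rho=1/(p\vee3)$. In the second case $(L\sqrt k)^{s^*}=k^2$, so $\max_{0\le j\le n}|\eta_j|\le L\sqrt k$ with probability tending to one. In either case, with probability tending to one, all windows satisfy

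$$|S_i^*|\wedge U\le CL,\qquad(|S_i^*|\wedge U)^p\le C\sum_{j=i}^{i+k-1}\ell_j^p.\tag{A.19}$$

We also have $\max_i|S_i|=O_p(L)$, since all moments of $S_0$ are bounded. Further, $\max_i(|R_i|\wedge U)=O_p(L)$. This is trivial if $L\asymp U$. Otherwise it follows from

$$|R_i|\le CL+\sum_{j<0}|w_j\eta_{i+j}|1_{\{|\eta_{i+j}|>L\sqrt k\}},$$

where the sum has mean $o(L/n)$, because $E[|\eta|;|\eta|>x]=o(x^{1-s^*})$.

By (A.5), the indices with $R_i^*>1$ therefore contribute to $P_n$ at most

$$O_p(L^{2p})\,n^{-3/4}\sum_i\Xi_i1_{\{R_i^*>1\}}=O_p(\sqrt k\,\kappa_n)=o_p(1).$$

For the remaining bad indices, (A.19) gives $\check y_i\le C\,\Xi_i\Theta_i\Theta_{i+k}$, where $\Theta_i=1+|S_i|^p+\sum_{j=i}^{i+k-1}\ell_j^p$. The three factors are independent and have bounded means. By (A.16) and (A.18), $E[\Theta_i1_{\Lambda_i}]=o(k^{-1/2})$. Hence these indices also contribute $o_p(1)$, which proves (i).

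**Proof of (ii).** Suppose first that $x^3P(|\eta|>x)\not\to0$. By (A.2), $\sqrt k\,\kappa_n\ge c$ along a subsequence. Apply Theorem 2.2 to a pair with $0<l\vee r\le1$. Along the subsequence, with probability tending to one, its normalized error is at most $\mathcal M_n-\Pi$, for a fixed $\mathcal F$-measurable $\Pi>0$. The expected arctangent of this error then has a negative upper limit. Under (3) it would tend to zero, which is a contradiction.

So $x^3P(|\eta|>x)\to0$, and this settles the case $p<3$.

Let $p\ge3$, and take a pair that contains the power $p$. Choose the localization so that $P(\Omega')\ge3/4$. By (3) and (A.17), $\mathcal M_n+P_n$ and $\mathcal M_n$ have the same stable limit on $\Omega'$. Hence

$$E\big[1_{\Omega'}\big(\arctan(\mathcal M_n+P_n)-\arctan\mathcal M_n\big)\big]\to0.$$

Since $P_n\ge0$ and $\mathcal M_n$ is tight, $P_n1_{\Omega'}\overset p\to0$.

Assume that $l=p$. For $2k\le j<N_n$ and $m\in\mathcal I$, put $i=j-m$. Let $\mathcal A_{j,m}$ be the part of $\Omega'$ on which no innovation of window $i$, except possibly $\eta_j$, is large, and

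$$|Z_i-w_m\eta_j|\le K,\qquad2/K\le|Z_{i+k}-w_{m-k}\eta_j|\le K.$$

This event is independent of $\eta_j$. The two variables in the display have bounded first absolute moments. The second is the sum $\sum_{u=0}^{k-1}w_u\eta_{i+k+u}$ plus an independent variable, so it obeys the concentration bound of Lemma A.1(a), whose proof does not involve $p$. Thus $P(\mathcal A_{j,m})\ge1/2$ if $K$ is large.

For a large constant $K'$, let

$$z_j=k^{-1/2}\big(|\eta_j|/\sqrt k\big)^p\,1_{\{K'<|\eta_j|/\sqrt k\le L/K'\}}\in[0,1].$$

On $\mathcal A_{j,m}\cap\{z_j>0\}$ the index $i$ is bad, and $c|\eta_j|/\sqrt k\le|Z_i|<U$. Also $|w_{m-k}\eta_j|\le CL/k\to0$, so $1/K\le|Z_{i+k}|\le2K$. Hence $\check y_i\ge c\sqrt k\,z_j$ on this event. Each $i$ arises in this way from at most one $j$. Therefore

$$\tilde P_n:=\sum_jz_j\,\frac1k\sum_{m\in\mathcal I}1_{\mathcal A_{j,m}}\le CP_n1_{\Omega'}\overset p\to0.$$

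If instead $r=p$, put $i=j-m-k$ and exchange the roles of the two windows. Then $Z_i$ does not involve $\eta_j$, and the same conclusion follows.

Let $e_n=\sum_jEz_j$. Then $E\tilde P_n\ge ce_n$ and $E\tilde P_n^2\le E(\sum_j z_j)^2\le e_n+e_n^2$. The Paley–Zygmund inequality gives $P(\tilde P_n\ge ce_n)\ge ce_n/(1+e_n)$, so $e_n\to0$. That is,

$$k^{3/2}E\big[(|\eta|/\sqrt k)^p;\ K'\sqrt k<|\eta|\le x_n\big]\to0,\qquad x_n=L\sqrt k/K'.$$

For $p=3$ this implies $E[|\eta|^3;x<|\eta|\le x^{1+\rho/2}]\to0$. A fixed number of such ranges covers $(x,x^2]$, which gives (T$_3$).

For $p>3$, restrict the expectation to $(x_n/4,x_n]$ and use $k^{3/2}L^p\asymp x_n^{s^*}$. Since $x_{n+1}/x_n\to1$, we obtain $x^{s^*}P(x<|\eta|\le2x)\to0$. Summing over dyadic ranges gives (T$_p$). ∎

### A.7 Proof of Proposition 2.1

Choose $\beta'\in(0,\beta)$ with $2\varpi(p-\beta')<p-1$. Let $X=W+J$, where $J$ is a driftless subordinator with Lévy density $x^{-1-\beta'}$ on $(0,1]$. Then (J) holds. We assume that $l=p$, the other case being symmetric.

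Let $\check{BV}_*^n$ be the statistic with truncation exponent $(p-1)/(2(p-\beta))$. It satisfies (3), and its normalized threshold is $o(U)$. Thus

$$\check{BV}(l,r)^n\ge\check{BV}_*^n+\frac{cU^p}n\sum_iI_i,\qquad I_i=1_{\{cU\le|Z_i|<U,\ 1\le|Z_{i+k}|\le2\}}.$$

Put $c'=1/(4\sup|g|)$. Consider the jumps with size in $[c'\upsilon_n,2c'\upsilon_n]$ that occur at times where $|g_i|\ge c\sqrt k$. Their number is Poisson with mean of order $k^{\varpi\beta'-1}$. If there is exactly one, its contribution to $Z_i$ has absolute value between a constant multiple of $U$ and $U/2$. The rest of $Z_i$ is tight and independent of these jumps. Also, $Z_{i+k}$ is independent of $Z_i$ and asymptotically normal. Hence $EI_i\ge ck^{\varpi\beta'-1}$.

The $I_i$ are $2k$-dependent, so $\operatorname{var}\sum_iI_i\le CkE\sum_iI_i=o\big((E\sum_iI_i)^2\big)$. With probability tending to one, it follows that

$$n^{1/4}\big(\check{BV}(l,r)^n-\check{BV}_*^n\big)\ge ck^{(p-1)/2-\varpi(p-\beta')}\to\infty.\qquad∎$$

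### A.8 Proof of Theorem 3.1

In case (a) we use Theorem 2.1(i). In case (b), Lemma A.4 and (A.15) give $\|\check y_i-y_i\|_1=o(k^{-1/2})$. So Proposition A.1 applies in Case II, with the centerings $\int_0^1m_l^n(\sigma_s)^2ds$ and $\int_0^1m_l^n(\sigma_s)\,ds$. In both cases $\check\Sigma^n\overset p\to\Sigma$.

On $\Omega_{\mathcal H_a}$, the Cauchy–Schwarz inequality is strict, so $V_1^n-(V_2^n)^2$ has a positive limit. The denominator of $T^n$ is $O_p(1)$, and hence $T^n\overset p\to\infty$.

On $\Omega_{\mathcal H_0}$, the first centering is exactly the square of the second. The delta method then gives the claim, provided that the limiting variance is positive.

With $v=v(\sigma_0)$, this variance is $\theta$ times the long-run variance of $F(G_t,G_{t+1})$, where

$$F(x,y)=f_2(x)f_2(y)-2vf_1(x)f_1(y)\ \text{ in (a)},\qquad F(x,y)=f_l(x)f_l(y)-2v^{l/2}f_l(x)\ \text{ in (b)}.$$

Wiener chaoses are orthogonal, so it suffices to consider the fourth. Its long-run variance is a positive multiple of

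$$\int_{u_1+\dots+u_4=0}|\Phi(u)|^2\prod_{j=1}^4\varsigma(u_j)\,du.$$

Here $\varsigma(u)\propto(\theta\sigma_0^2+\omega^2u^2/\theta)|\hat g(u)|^2$ is the spectral density of $G$, which is positive almost everywhere. The symmetrized kernel $\Phi$ is a trigonometric polynomial. Since $G_t$ and $G_{t+1}$ are independent, $\Phi(0)$ is proportional to the sum of the Hermite coefficients of $F$ of total degree four.

The second and fourth Hermite coefficients of $f_l$ are $l/2$ and $l(l-2)/24$. The sum is therefore $2v^2/3$ in (a) and $v^ll^2/4$ in (b). Both are nonzero, so the variance is positive. ∎

## References

Barndorff-Nielsen, O. E., S. E. Graversen, J. Jacod, M. Podolskij and N. Shephard (2006). A central limit theorem for realised power and bipower variations of continuous semimartingales. In *From Stochastic Calculus to Mathematical Finance*, Springer.

Christensen, K., U. Hounyo and M. Podolskij (2018). Is the diurnal pattern sufficient to explain intraday variation in volatility? A nonparametric assessment. *Journal of Econometrics* 205. arXiv:2601.16613.

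Christensen, K., A. Timmermann and B. Veliyev (2026). Warp speed price moves: Jumps after earnings announcements. arXiv:2601.08962.

Hall, P. (1982). Bounds on the rate of convergence of moments in the central limit theorem. *Annals of Probability* 10.

Ibragimov, I. A. (1966). On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables. *Theory of Probability and Its Applications* 11.

Ikeda, N. and S. Watanabe (1989). *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland.

Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités* XXXI.

Jacod, J., M. Podolskij and M. Vetter (2010). Limit theorems for moving averages of discretized processes plus noise. *Annals of Statistics* 38.

Jacod, J. and P. Protter (2012). *Discretization of Processes*. Springer.

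Jing, B.-Y., Z. Liu and X.-B. Kong (2014). On the estimation of integrated volatility with jumps and microstructure noise. *Journal of Business and Economic Statistics* 32.

Li, Z. M., R. J. A. Laeven and M. H. Vellekoop (2020). Dependent microstructure noise and integrated volatility estimation from high-frequency data. *Journal of Econometrics* 215. arXiv:1704.08964.

Liu, Q., Z. Liu and C. Zhang (2020). Heteroscedasticity test of high-frequency data with jumps and microstructure noise. arXiv:2010.07659.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes. *Annals of Statistics* 20.

Podolskij, M. and M. Vetter (2009a). Bipower-type estimation in a noisy diffusion setting. *Stochastic Processes and their Applications* 119.

Podolskij, M. and M. Vetter (2009b). Estimation of volatility functionals in the simultaneous presence of microstructure noise and jumps. *Bernoulli* 15.

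Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.
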